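# Limits of Transport-Based Data Selection for Task-Specific Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

TSDS (Liu, Karbasi and Rekatsinas, 2024) selects finetuning data by transporting probability from $M$ query examples to $N$ candidates. We determine how much of a task such selection can capture when the task is a random Gaussian shift of $\mathcal N(0,I_d)$, of typical length $\tau$.

Take any encoder that is not fitted to the queries and any separable convex regularizer, with ties broken by least norm. For every $M$, the selected data recover at most a fraction $w/d$ of the shift, where $w$ is the Gaussian width of the repository. Top-1 retrieval attains this up to a factor $\sqrt{1+\tau^2/d}$. On a Gaussian repository the fraction is at most $\sqrt{2\ln N/d}$. For the TSDS solutions that tune their neighborhood size on the queries, we give instances on which their precision tends to $0$ under every such encoder, while that of a simple rule tends to $1$.

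Finally, suppose that one query may move at most $\Lambda/M$ of the probability. For fixed $\tau$, large $d$, a Gaussian repository, $M\ge d^2$, $d\le N\le e^d$ and $1\le\Lambda\le M$, the best possible gain in precision over random selection is

$$\Theta\left(\min\left\{1,\ \frac{\Lambda\sqrt{\ln\min(M,N)}+\sqrt{\Lambda\ln N}}{\sqrt d}\right\}\right).$$

## 1 Introduction

To specialize a pretrained model, one often has a few examples of the task and a large general repository. Task-specific data selection uses these examples, called queries, to choose training data from the repository. The TSDS framework of Liu et al. [1] does so by regularized optimal transport, and its solutions spread the mass of each query over nearby candidates.

Liu et al. solve their optimization problem in closed form, so better selections must come from changing the problem. One can improve the encoder, collect more queries, or replace the regularizer, for instance by an entropic penalty or by the capacity constraints of [2]. We ask how far these changes can go. We judge a selection against the task distribution itself and consider three aspects.

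(**Alignment**) The task differs from the repository by a shift, and the selected data should reproduce that shift.

(**Precision**) Only some candidates are relevant to the task, and they should receive most of the probability.

(**Influence**) A single query does not reveal which of its features define the task. That is learned by comparing queries. In transport, each query controls only its own $1/M$ of the mass, and we show that this restriction is costly.

Our contributions, for the Gaussian model of Section 2, are the following.

1. For every repository, we find the best alignment attainable with a separable convex regularizer and a fixed encoder, up to a factor $\sqrt{1+\tau^2/d}$ (Theorem 3.2). On a Gaussian repository, recovering half of the shift takes $N\ge e^{d/8}$ candidates.
2. We construct instances where the closed-form solutions of TSDS have vanishing precision for every fixed encoder and every $M$ (Theorem 3.4). In one, importance resampling succeeds with polynomially many queries and candidates. In a second, combinatorial instance, two queries suffice.
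3. We bound the precision of an arbitrary rule by the influence of one query (Theorem 4.1). Two algorithms match the bound up to a constant in the parameter range given in the abstract (Theorem 4.2).

## 2 Background and Overview

### 2.1 Background

**Notation.** The queries are $Q=(q_1,\dots,q_M)$ and the repository is $D=(x_1,\dots,x_N)$, with $N\ge2$. We write $Q_{-i}$ for $Q$ without $q_i$, $|x|$ for the Euclidean norm, and $\hat x=x/|x|$. Total variation distance is $\mathrm{TV}$, and $\Phi$ is the standard normal distribution function.

**Regularized Transport.** Given a distance $f$ between encoded examples, Problem RT of [1] is

$$\min_{\gamma\ge0}\ \frac{\alpha}{C}\sum_{i,j}\gamma_{ij}f(q_i,x_j)+(1-\alpha)G(\gamma)\qquad\text{subject to}\quad\sum_j\gamma_{ij}=\frac1M\ \text{ for all } i.$$

Training data are sampled with probabilities $p_j=\sum_i\gamma_{ij}$. The regularizers $G_{\rm TV}$, $G_\infty$ and $G_{\rm KDE}$ of [1] lead to the algorithms KNN-TV, KNN-Uniform and KNN-KDE.

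**Gaussian Inequalities.** Let $z\sim\mathcal N(0,I_d)$. We use three standard facts.

- (F1) For unit vectors $u_1,\dots,u_N$, $\mathbb E\max_j\langle z,u_j\rangle\le\sqrt{2\ln N}$.
- (F2) For smooth $F$ with bounded gradient, $\mathbb E|F(z)-\mathbb EF(z)|\le\sqrt{\pi/2}\,\mathbb E|\nabla F(z)|$ [7].
- (F3) If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $\omega I_d$, $0\le\omega\le1$, then $\Pr(z\in A,\,z'\in A)\le\Pr(z\in A)^{2/(1+\omega)}$. This follows from hypercontractivity [8].

### 2.2 Problem Statement

Let $\tau>0$ and $\sigma=\tau/\sqrt d$. A task is a vector $\theta\sim\mathcal N(0,\sigma^2I_d)$, and its examples follow $\mathcal N(\theta,I_d)$. Thus $q_i=\theta+z_i$ with independent standard Gaussian $z_i$.

The repository is any list of nonzero vectors chosen independently of $(\theta,Q)$. It is *Gaussian* if the $x_j$ are independent $\mathcal N(0,I_d)$ vectors. For a random repository, we compute the quantities below given $D$ and then average.

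A *rule* is a measurable map from $Q$ to a probability vector $p(Q)$ on $[N]$. It may depend arbitrarily on $D$, $\tau$ and $M$. Let $J\sim p(Q)$ be the index of a selected example, and put $\bar p(\theta)=\mathbb E[p(Q)\mid\theta]$.

**Recovery.** The recovered fraction of the shift is $\eta=\mathbb E\langle\theta,x_J\rangle/\tau^2$. Random selection gives $0$, and a fresh task example would give $1$. Fitting a mean to the selected data leaves error $\mathbb E|\sum_jp_jx_j-\theta|^2\ge(1-2\eta)\tau^2$, compared with $\tau^2$ for the untuned estimate $0$.

**Precision.** Call $x$ *relevant* if $\langle\theta,\hat x\rangle/\sigma\ge\tau/2$. Each fixed candidate is relevant with probability $b=\Phi(-\tau/2)$. For fixed $\tau$ and $d\to\infty$, a task example is relevant with probability tending to $1-b$. The *precision* is $\Pr(x_J\text{ is relevant})$, and the *gain* is the precision minus $b$.

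**Task Dependence.** Let $\Delta=\mathbb E\,\mathrm{TV}\big(\bar p(\theta),\mathbb E\bar p(\theta)\big)$. If $\Delta$ is small, a selected example has nearly the same law for most tasks. The fixed distribution $\mathbb E\bar p(\theta)$ has precision $b$, so the gain is at most $\Delta$.

### 2.3 Overview

We first show that, with a separable regularizer, adding a query never takes mass away from a candidate. Gaussian integration by parts then limits how fast $\bar p(\theta)$ can change with $\theta$. Section 4 extends the argument to arbitrary rules and gives matching algorithms. All proofs are in Appendix A.

## 3 Limits of Selection by Optimal Transport

### 3.1 Separable Regularizers

A *separable transport rule* outputs the column sums of the solution of

$$\min_{\gamma\ge0}\ \sum_{i,j}g_j(q_i,\gamma_{ij})+\sum_jR_j\Big(\sum_i\gamma_{ij}\Big)\qquad\text{subject to}\quad\sum_j\gamma_{ij}=\frac1M\ \text{ for all } i.\tag{1}$$

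Here $g_j(q,\cdot)$ and $R_j$ are lower semicontinuous convex functions from $[0,1]$ to $\mathbb R\cup\{+\infty\}$. We assume that $R_j(0)<\infty$ and that the minimum is finite for every $Q$. Among minimizers we take the one of least Euclidean norm. Some convention is needed, because a zero objective makes every plan optimal.

The functions in (1) may depend on the whole repository. So (1) allows any distance and any encoder that is not fitted to the queries. It includes $G_{\rm TV}$, the entropic penalty $\sum\gamma_{ij}\ln\gamma_{ij}$, and the capacity constraints of [2].

Call a rule *monotone* if, for each $i$, there is a nonnegative vector $a^i(Q_{-i})$ of total mass $1-1/M$ with $p(Q)\ge a^i(Q_{-i})$ coordinatewise. Every *per-query rule*, meaning one of the form $p(Q)=\frac1M\sum_i\mu(q_i)$ with probability vectors $\mu(q)$, is monotone. An example is retrieval of $K$ exact or approximate neighbors per query, with $K$ prescribed.

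**Lemma 3.1.** *Every separable transport rule is monotone.*

Round-robin selection [4] is also monotone when its budget is a multiple of $M$ (Appendix A.1).

Let $w(D)=\mathbb E\max_j\langle z,x_j\rangle$ be the Gaussian width of the repository.

**Theorem 3.2.** *For every repository and every $M$, each monotone rule satisfies*

$$\eta\le\frac{w(D)}{d}\qquad\text{and}\qquad\Delta\le\frac{\tau}{2}\sqrt{\frac{\pi\ln N}{d}}.$$

*The separable transport rule that sends each query $q$ to a maximizer of $\langle q,x_j\rangle$ has $\eta=w(D)/(d\sqrt{1+\sigma^2})$.*

For candidates of equal norm, the latter rule is Euclidean nearest-neighbor retrieval, which is Problem RT with $\alpha=1$. No encoder or regularizer allowed in (1) improves its recovery by more than a factor $\sqrt{1+\tau^2/d}$.

For a Gaussian repository, conditioning on $z$ gives $\mathbb Ew(D)\le\sqrt{2d\ln N}$, so $\eta\le\sqrt{2\ln N/d}$. As an indication of scale, this is below $3\%$ at the sizes $N=270{,}000$ and $d=32{,}768$ used for instruction tuning in [1].

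### 3.2 Neighborhood Sizes Tuned on the Queries

The regularizers $G_\infty$ and $G_{\rm KDE}$ are not separable. Their solutions use a common neighborhood size that depends on all the queries. We allow this dependence to be arbitrary.

A *neighborhood rule* has three ingredients:

- densities $\rho_j\in[1,N]$ that depend only on $D$;
- for each query $q$, a ranking $j_1,\dots,j_N$ that depends only on $q$ and $D$, with partial sums $s_k=\sum_{l\le k}1/\rho_{j_l}$ and $s_0=0$;
- a size $s\in(0,\sum_j1/\rho_j]$, which may be any function of $Q$ and $D$.

Each query gives its $k$-th candidate the mass

$$\frac{\min(s,s_k)-\min(s,s_{k-1})}{Ms}.\tag{2}$$

The closed forms in Theorems 3.1 and 3.2 of [1] are neighborhood rules, for every distance and all hyperparameters for which they are defined.

**Theorem 3.3.** *For every neighborhood rule $p$ there is a per-query rule $p^\circ$ with $p(Q)\le(1+2\ln N)\,p^\circ(Q)$ for all $Q$. Hence, in the Gaussian model, its precision is at most*

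$$(1+2\ln N)\left(\Phi(-\tau/2)+\frac{\tau}{2}\sqrt{\frac{\pi\ln N}{d}}\right).$$

This bound is informative when relevant candidates are rare, and it yields two separations.

**Theorem 3.4.**

*(a) Let $d\to\infty$ with $\tau^2=4\ln d$ and a Gaussian repository of size $d^5\le N\le\exp(d^{0.3})$. The precision of monotone rules and of neighborhood rules tends to $0$, uniformly over the rule and $M$.*

*If $M\ge d^2$, the importance resampling rule $p_j\propto e^{\langle\bar q,x_j\rangle}$, where $\bar q$ is the mean query, has precision tending to $1$. Moreover, the law of its output $x_J$ given $\theta$, over the random $Q$ and $D$, is within expected total variation $O(d^{-1/2})$ of $\mathcal N(\theta,I_d)$.*

*(b) Let $m\ge2$, and let examples be $m$-element subsets of $[m^3]$. The task is a uniform element $t\in[m^3]$, and an example is relevant if it contains $t$. The queries are independent uniform relevant examples. The repository consists of $m^3$ independent uniform examples.*

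*For every $M$, every neighborhood rule has precision at most $5(1+6\ln m)/m$. With $M=2$, some rule has precision at least $1-1/m-e^{-m}$.*

In (b), a query has $m$ attributes and only one of them defines the task. Its neighbors usually share the wrong ones, whereas the intersection of two queries usually identifies the right one.

## 4 Optimal Probability Assignment under Bounded Influence

A rule has *influence at most $\Lambda$* if $\mathrm{TV}(p(Q),p(Q'))\le\Lambda/M$ whenever $Q$ and $Q'$ differ in one query. It has *average influence at most $\Lambda$* if, for every $\theta$ and $i$, this holds in expectation when $Q'$ is obtained by redrawing $q_i$.

Monotone rules have influence at most $1$. For $M\ge2$, keeping the $B$ candidates with the largest maximum similarity to an individual query has average influence at most $2$ (Appendix A.1). This is the variant of LESS [5] described in [1, 3].

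**Theorem 4.1.** *Let $1\le\Lambda\le M$. For every repository, a rule of average influence at most $\Lambda$ satisfies*

$$\Delta\le\tau\sqrt{\frac{\pi}{d}}\left(\Lambda\sqrt{\ln\frac{eM}{\Lambda}}+\frac12\sqrt{\Lambda\ln N}\right).$$

*A rule of influence at most $\Lambda$ also satisfies $\Delta\le\tau\Lambda\sqrt{\pi\ln N/d}$.*

The two terms correspond to two ways of using influence. One is to combine queries before retrieval. The other is to retrieve first and then magnify the departure from what background queries would retrieve.

**Algorithm 1: Pooled-NN.** The parameters are integers $k\le M$ and $n\le N$.

1. Draw a uniform $k$-subset of the queries, and let $y$ be its mean.
2. Let $J=\arg\max_{j\le n}\langle y,\hat x_j\rangle$.
3. The output $p(Q)$ is the law of $J$.

**Algorithm 2: Amplified-NN.** The parameters are $\lambda>0$ and $n\le N$.

1. For $j\le n$, let $C_j$ be the set of $q$ for which $j=\arg\max_{l\le n}\langle q,\hat x_l\rangle$.
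2. Let $v_j$ be the standard Gaussian measure of $C_j$, and let $h_j$ be the fraction of queries in $C_j$.
3. Set $y=v+\lambda(h-v)$ and output $p=y_+/\|y_+\|_1$, where $y_+$ is the positive part.

These rules have influence at most $k$ and $\lambda$, respectively.

**Theorem 4.2.** *For each $\tau>0$ there are $c,C',d_0>0$ with the following property. Let $d\ge d_0$, $M\ge d^2$, $d\le N\le e^d$ and $1\le\Lambda\le M$, and put*

$$\Psi=\min\left\{1,\ \frac{\Lambda\sqrt{\ln\min(M,N)}+\sqrt{\Lambda\ln N}}{\sqrt d}\right\}.$$

*On a Gaussian repository, every rule of influence at most $\Lambda$ has gain at most $C'\Psi$. With suitable parameters, one of Algorithms 1 and 2 has influence at most $\Lambda$ and gain at least $c\Psi$.*

The pooling term is the larger one when $\Lambda<\ln N/\ln M$, and the amplification term dominates otherwise. When $M$ and $N$ in this range are polynomial in $d$, the influence needed for a small constant gain is $\Theta(\sqrt{d/\ln d})$. Separable transport supplies influence $1$.

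## 5 Related Works

**Task-Specific Data Selection.** The theorems of [1] identify minimizers of Problem RT. Nayak et al. [3] and Du et al. [2] bound target loss from above in terms of a Wasserstein distance from the selected data. Nayak et al. also find empirically that random selection is often competitive. We know of no earlier impossibility result for this problem that holds over all fixed encoders and separable regularizers. Importance resampling for data selection is used in DSIR [6], and our analysis of it is a standard second-moment estimate [20]. Averaging queries is also an existing idea: the original LESS [5] averages gradients within a subtask.

**Matching in High Dimension.** Recovery is analogous to Rubin's percent bias reduction [10]. Abadie and Imbens [9] and Jin [12] study the bias of particular matching procedures in fixed dimension. Closest in spirit, Cytrynbaum [11] proves a slow rate for the excess variance of every matched-pair experimental design, whatever the matching criterion. Our bounds concern selection toward an unknown task and hold for each repository and any number of queries.

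**Comparison Principles.** Lemma 3.1 is a finite counterpart of the comparison principle of Jacobs, Kim and Tong [13], with penalties on individual entries allowed. Its proof is an exchange argument of the kind used for convex network flows [14].

**Stability and Fingerprinting.** Our notion of influence is total variation stability [19]. Correlating an output with the noise in each input is the fingerprinting method [15, 16, 17], and the last bound of Theorem 4.1 applies it directly. Bounding such correlations by mutual information follows Russo and Zou [18]. For $\Lambda\ge1$, these two arguments separately give $\Lambda\sqrt{\ln N}$ and $\sqrt{M\ln N}$. Lemma A.1 combines them to obtain the two-term rate, which Theorem 4.2 shows is optimal.

## 6 Conclusion

In the Gaussian model, top-1 retrieval already has essentially the best recovery available to separable transport. On a Gaussian repository with $\ln N=o(d)$, that recovery vanishes. For fixed $\tau$, a constant gain in precision then requires unbounded influence, and we have determined how much in the range of Theorem 4.2.

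The results have several limitations.

- Our instances are tasks about which one example says little. They do not contradict the experimental gains in [1], and we report no experiments.
- For tuned neighborhood sizes we bound only precision, and we lose a factor $1+2\ln N$.
- Section 3 does not cover encoders or densities fitted to the queries, including the prefetched density approximation implemented in [1]. Nor does it cover replacing sampling by top-$B$ rounding, as in [2, 3], when the rounding changes $p$.
- Algorithms 1 and 2 establish tightness. We make no claim about their diversity or running time.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Let $\gamma'$ solve (1), with column sums $p$. Delete row $i$ from the problem, keeping mass $1/M$ in every other row. The reduced problem has finite value, since $R_j$ is finite on $[0,p_j]$. Let $\gamma$ be its least-norm minimizer, with column sums $a$. Then $a$ depends only on $Q_{-i}$ and has mass $1-1/M$. We show that $p\ge a$.

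Call column $j$ a *deficit* column if $p_j<a_j$ and a *surplus* column if $p_j>a_j$. Form a directed graph on the columns and the rows $l\ne i$. It has an arc $j\to l$ if $\gamma'_{lj}<\gamma_{lj}$, and an arc $l\to j$ if $\gamma'_{lj}>\gamma_{lj}$.

We claim that no path leads from a deficit column to a surplus column. Given a simple such path, let $E$ have entry $-1$ on its column-to-row arcs, $+1$ on its row-to-column arcs, and $0$ elsewhere. For small $\varepsilon>0$, the plans $\gamma+\varepsilon E$ and $\gamma'-\varepsilon E$ are nonnegative and have the required row sums. Every changed entry, and each of the two changed column sums, moves toward its counterpart in the other plan.

A convex function $F$ satisfies

$$F(u+\varepsilon)+F(v-\varepsilon)\le F(u)+F(v)\qquad\text{for }0<\varepsilon<v-u,$$

with strict inequality for $F(u)=u^2$. The sum of the two objectives therefore does not increase, so both new plans are optimal. The sum of their squared norms strictly decreases, which contradicts the choice of $\gamma$ and $\gamma'$. This proves the claim.

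Suppose a deficit column exists. Let $A$ consist of the deficit columns and all columns reachable from them. By the claim, $\sum_{j\in A}(p_j-a_j)<0$.

Now consider a row $l\ne i$. If none of its entries in $A$ decreases from $\gamma$ to $\gamma'$, then $\sum_{j\in A}(\gamma'_{lj}-\gamma_{lj})\ge0$. Otherwise $l$ is reachable, so all its increasing entries lie in $A$. The same inequality then follows because its row sum is unchanged. Row $i$ adds nonnegative mass. Hence $\sum_{j\in A}(p_j-a_j)\ge0$, a contradiction. ∎

**Round Robin.** Here the queries take turns choosing their highest-ranked unused candidate, and $p$ is uniform on the $B$ choices, where $M$ divides $B$. Compare this with the run that skips the turns of query $i$. By induction, the set chosen in that run stays inside the set chosen in the full run. Indeed, its next choice is either already taken in the full run or is also the next choice there. Giving weight $1/B$ to its $B-B/M$ choices defines $a^i$.

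**Maximum Similarity.** Break ties by index, and let $p$ be uniform on the top $B$ candidates. Deleting $q_i$ can only lower scores. A selected candidate can therefore drop out only if $q_i$ is its unique most similar query. By exchangeability, the expected number of such selected candidates is at most $B/M$. Deleting $q_i$ thus changes $p$ by at most $1/M$ in expected total variation, and redrawing it changes $p$ by at most $2/M$.

### A.2 Proof of Theorem 3.2

Fix $D$. For any rule, differentiating the Gaussian density of $Q$ shows that $\bar p_j$ is smooth, with bounded gradient $\nabla\bar p_j(\theta)=\sum_i\mathbb E[z_ip_j(Q)\mid\theta]$. So for vectors $u_j$ that depend only on $\theta$ and $D$,

$$\sum_j\langle u_j,\nabla\bar p_j(\theta)\rangle=\sum_i\mathbb E[\langle z_i,u_J\rangle\mid\theta].\tag{3}$$

Applying (F2) to each $\bar p_j$ gives

$$\Delta\le\sigma\sqrt{\pi/8}\ \mathbb E\sum_j|\nabla\bar p_j(\theta)|.\tag{4}$$

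Let the rule be monotone. Given $\theta$, the vector $a^i$ is independent of the centered vector $z_i$. Also $p-a^i$ is nonnegative and has mass $1/M$. Hence

$$\mathbb E[\langle z_i,u_J\rangle\mid\theta]=\mathbb E\Big[\sum_j(p_j-a^i_j)\langle z_i,u_j\rangle\ \Big|\ \theta\Big]\le\frac1M\,\mathbb E_z\max_j\langle z,u_j\rangle.$$

First take $u_j=x_j$. Gaussian integration by parts in $\theta$ and (3) give

$$\tau^2\eta=\sum_j\mathbb E\big[\langle\theta,x_j\rangle\bar p_j(\theta)\big]=\sigma^2\,\mathbb E\sum_j\langle x_j,\nabla\bar p_j(\theta)\rangle\le\sigma^2w(D).$$

Next take $u_j$ to be a unit vector in the direction of $\nabla\bar p_j(\theta)$, or any unit vector if the gradient vanishes. By (3) and (F1), $\sum_j|\nabla\bar p_j|\le\sqrt{2\ln N}$. Now (4) gives the bound on $\Delta$.

Finally, a single query $q$ has law $\mathcal N(0,(1+\sigma^2)I_d)$, and $\mathbb E[\theta\mid q]=\sigma^2q/(1+\sigma^2)$. So top-1 retrieval has

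$$\tau^2\eta=\frac{\sigma^2}{1+\sigma^2}\,\mathbb E\max_j\langle q,x_j\rangle=\frac{\sigma^2w(D)}{\sqrt{1+\sigma^2}}.\qquad∎$$

### A.3 Proof of Theorem 3.3

As a function of $s$, expression (2) vanishes up to $s_{k-1}$, is nondecreasing up to $s_k$, and then decreases. It is therefore at most $e_k/M$, where $e_k=1-s_{k-1}/s_k$. Since $s_1\ge1/N$ and $s_N\le N$,

$$\sum_ke_k\le1+\sum_{k\ge2}\ln\frac{s_k}{s_{k-1}}\le1+2\ln N.$$

Let $\mu(q)$ give probability $e_k/\sum_le_l$ to $j_k$, and let $p^\circ$ be the resulting per-query rule. Then $p\le(1+2\ln N)p^\circ$. The precision bound follows by applying Theorem 3.2 to $p^\circ$. ∎

### A.4 Proof of Theorem 3.4

**(a)** We have $b\le e^{-\tau^2/8}=d^{-1/2}$. By Theorems 3.2 and 3.3, both classes of rules have precision $O(d^{-0.05}\sqrt{\ln d})$.

For importance resampling, condition on $(\theta,Q)$ and put $W_j=\exp(\langle\bar q,x_j\rangle-|\bar q|^2/2)$. These weights are independent, with mean $1$ and variance at most $e^{|\bar q|^2}$. For every measurable $A\subseteq\mathbb R^d$,

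$$\left|\frac{\sum_jW_j\mathbf 1_A(x_j)}{\sum_jW_j}-\frac1N\sum_jW_j\mathbf 1_A(x_j)\right|\le\Big|1-\frac1N\sum_jW_j\Big|.$$

The two terms on the left have expectations $\Pr(x_J\in A\mid\theta,Q)$ and $\mathcal N(\bar q,I_d)(A)$. The right side has expectation at most $e^{|\bar q|^2/2}/\sqrt N$.

Also $\mathrm{TV}(\mathcal N(\bar q,I_d),\mathcal N(\theta,I_d))\le|\bar q-\theta|$, and $\bar q\sim\mathcal N(0,(\sigma^2+1/M)I_d)$. So the expected distance in the statement is at most

$$\sqrt{\frac dM}+\frac{(1-\sigma^2-1/M)^{-d/2}}{\sqrt N}=\sqrt{\frac dM}+\frac{(1+o(1))\,d^2}{\sqrt N}=O(d^{-1/2}).$$

It remains to check that a task example $q$ is usually relevant. We have

$$\frac{\langle\theta,\hat q\rangle}{\sigma}=\frac{|\theta|^2+|\theta|Z}{\sigma|q|}$$

with $Z$ standard normal. Both $|\theta|/\tau$ and $\sigma|q|/\tau$ tend to $1$ in probability. Since $\tau\to\infty$, the expression exceeds $\tau/2$ with probability tending to $1$. For fixed $\tau$, the same calculation gives the limit $1-b$ stated in Section 2.2.

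**(b)** A single query $q$ is marginally uniform, and given $q$, the task is uniform on $q$. A per-query rule therefore has precision at most $\mathbb E\max_j|q\cap x_j|/m$. For each candidate,

$$\Pr(|q\cap x_j|\ge\ell)\le\binom m\ell m^{-2\ell}\le m^{-\ell}.$$

Hence $\mathbb E\max_j|q\cap x_j|\le\sum_{\ell\ge1}\min(1,m^{3-\ell})\le5$. The domination in Theorem 3.3 does not use the Gaussian model, so it gives the upper bound.

Two queries share an element other than $t$ with probability at most $(m-1)^2/(m^3-1)\le1/m$. No candidate contains $t$ with probability $(1-m^{-2})^{m^3}\le e^{-m}$. Outside these two events, a uniform choice among the candidates containing $q_1\cap q_2$ is relevant. ∎

### A.5 Proof of Theorem 4.1

**Lemma A.1.** *Let $Y$ be standard normal under $P_0$. If $\mathrm{TV}(P,P_0)\le\delta\le1$ and $\mathrm{KL}(P\|P_0)=\kappa<\infty$, then*

$$\mathbb E_PY\le2\delta\sqrt{2\ln(e/\delta)}+\sqrt{2\delta\kappa}.$$

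*Proof.* Unmarked expectations are under $P_0$. For a probability density $\psi$ and real $\lambda$, the Gibbs variational inequality gives $\lambda\,\mathbb E[\psi Y]\le\mathbb E[\psi\ln\psi]+\lambda^2/2$. Therefore

$$|\mathbb E[\psi Y]|\le\sqrt{2\,\mathbb E[\psi\ln\psi]}.\tag{5}$$

Let $L=dP/dP_0$ and $t=\mathrm{TV}(P,P_0)$, where we may assume $t>0$. The functions $\psi_\pm=(L-1)_\pm/t$ are densities, and $\mathbb E_PY=t\,\mathbb E[(\psi_+-\psi_-)Y]$. Since $\psi_-\le1/t$, we have $\mathbb E[\psi_-\ln\psi_-]\le\ln(1/t)$.

The function $L\ln L-L+1$ is nonnegative and has mean $\kappa$. Where $L>1$,

$$(L-1)\ln(L-1)\le L\ln L=(L\ln L-L+1)+(L-1).$$

So $\mathbb E[\psi_+\ln\psi_+]\le\ln(1/t)+(\kappa+t)/t=\ln(e/t)+\kappa/t$.

Applying (5) to both densities gives $\mathbb E_PY\le2t\sqrt{2\ln(e/t)}+\sqrt{2t\kappa}$. The right side increases with $t$ on $(0,1]$. ∎

To prove the theorem, condition on $\theta$ and let $u_j$ be the unit vectors of Appendix A.2. Let $P^i$ be the joint law of $(z_i,J)$, and let $P^i_0$ be the product of its marginals. Under $P^i_0$, the variable $\langle z_i,u_J\rangle$ is standard normal.

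Let $Q'$ be $Q$ with $q_i$ redrawn, and let $J'\sim p(Q')$. Then $(z_i,J')$ has law $P^i_0$, so $\mathrm{TV}(P^i,P^i_0)\le\Lambda/M$.

The divergence $\kappa_i=\mathrm{KL}(P^i\|P^i_0)$ is the mutual information $I(z_i;J)$. Since the $z_i$ are independent,

$$\sum_i\kappa_i\le I(z_1,\dots,z_M;J)\le\ln N.$$

By (3), Lemma A.1 and Cauchy–Schwarz,

$$\sum_j|\nabla\bar p_j(\theta)|\le2\Lambda\sqrt{2\ln(eM/\Lambda)}+\sqrt{2\Lambda\ln N}.$$

Substituting in (4) proves the first bound.

Now let the influence be at most $\Lambda$. Since $Q'$ is independent of $z_i$,

$$\mathbb E\langle z_i,u_J\rangle=\mathbb E\sum_j\big(p_j(Q)-p_j(Q')\big)\langle z_i,u_j\rangle\le\frac\Lambda M\,\mathbb E\Big[\max_j\langle z_i,u_j\rangle-\min_j\langle z_i,u_j\rangle\Big].$$

By (F1) and (3), $\sum_j|\nabla\bar p_j|\le2\Lambda\sqrt{2\ln N}$. Then (4) proves the second bound. ∎

### A.6 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1, using its first inequality if $M\le N$ and its second otherwise. For the lower bound we first analyze one retrieval. Throughout, $d_0$ is large enough that $\sigma\le1$.

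**Lemma A.2.** *Let $d\ge d_0$, $d\le n\le N\le e^d$ and $1\le k\le\min(M,\sigma^{-2})$. On a Gaussian repository, Algorithm 1 has gain at least $c_1\min(1,\sigma\sqrt{k\ln n})$, where $c_1>0$ depends only on $\tau$.*

*Proof.* The vector $\xi=y/\sqrt{\sigma^2+1/k}$ is standard Gaussian. We can write

$$\frac\theta\sigma=r\xi+\sqrt{1-r^2}\,\xi',\qquad r=\frac{\sigma\sqrt k}{\sqrt{1+k\sigma^2}}\in\Big[\sigma\sqrt{k/2},\ 1/\sqrt2\Big],$$

where $\xi'$ is standard Gaussian and independent of $(\xi,D)$. Put $V_j=\langle\xi,\hat x_j\rangle$. Given $(\xi,D)$, candidate $j$ is relevant with probability $F(V_j)$, where

$$F(u)=\Phi\left(\frac{ru-\tau/2}{\sqrt{1-r^2}}\right).$$

Since $\mathbb EF(V_1)=b$, the gain is $\mathbb E[F(V_J)-F(V_1)]$. The integrand is nonnegative.

Let $j^*$ maximize $\langle\hat\xi,x_j\rangle$ over $2\le j\le n$. The following four events are independent, and each has probability at least $1/2$ when $d_0$ is large:

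- $|\xi|^2\ge d/2$;
- $V_1\le0$;
- $\langle\hat\xi,x_{j^*}\rangle\ge\sqrt{\ln n}$;
- the component of $x_{j^*}$ orthogonal to $\xi$ has squared norm at most $2d$.

When all four hold,

$$V_J\ge V_{j^*}\ge\sqrt{\frac d2\cdot\frac{\ln n}{\ln n+2d}}\ge\sqrt{\frac{\ln n}{6}}.$$

The gain is thus at least $\frac1{16}\big(F(\sqrt{(\ln n)/6})-F(0)\big)$. This difference is the Gaussian measure of an interval whose left endpoint lies in $[-\tau,0]$ and whose length is at least $\sigma\sqrt{(k\ln n)/12}$. The normal density is bounded below on $[-\tau,1]$, which proves the lemma. ∎

**Pooling.** A given query belongs to the random subset with probability $k/M$, so Algorithm 1 has influence at most $k$. Take $n=N$ and $k=\lfloor\min(\Lambda,\sigma^{-2})\rfloor$. By Lemma A.2, the gain is at least

$$\frac{c_1}{\sqrt2}\min\big(1,\sigma\sqrt{\Lambda\ln N}\big).\tag{6}$$

**Influence of Amplification.** In Algorithm 2 the entries of $y$ sum to $1$, so $\|y_+\|_1\ge1$. Replacing one query either leaves $y$ unchanged or moves $\lambda/M$ from one coordinate to another. Let $y'$ and $p'$ be the new vectors, and put $S=\max(\|y_+\|_1,\|y'_+\|_1)$. Then

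$$\sum_j\min(p_j,p'_j)\ge\frac1S\sum_j\min\big((y_j)_+,(y'_j)_+\big)\ge\frac{S-\lambda/M}{S}\ge1-\frac\lambda M.$$

So the influence is at most $\lambda$.

**Gain of Amplification.** Take $n=\min(N,\lfloor\sqrt M\rfloor)\ge d$, and put $\varepsilon=\sigma\sqrt{\ln n}$. The vector $h$ is the output of Algorithm 1 with $k=1$. If $\varepsilon\ge1$, then $\lambda=1$ already gives gain at least $c_1$. Assume from now on that $\varepsilon<1$.

Let $I_j$ indicate that $x_j$ is relevant. We have $\mathbb E\sum_jv_jI_j=b$, so Lemma A.2 gives

$$\mathbb E\sum_jy_jI_j\ge b+c_1\lambda\varepsilon.$$

The vector $p-y$ sums to zero, and

$$\|p-y\|_1\le\|p-y_+\|_1+\|y_-\|_1=2\|y_-\|_1.$$

Hence the gain of $p$ is at least $c_1\lambda\varepsilon-\mathbb E\|y_-\|_1$.

To bound the last term, fix $D$. Almost surely the directions $\hat x_j$ are distinct, so every $v_j$ is positive. The inequality $(v+u)_-\le u^2/(4v)$ for $v>0$ gives

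$$\mathbb E\|y_-\|_1\le\frac{\lambda^2}{4}\,\mathbb E\sum_j\frac{(h_j-v_j)^2}{v_j}=\frac{\lambda^2}{4}\Big(\sum_j\frac{\mathbb Eh_j^2}{v_j}-1\Big).$$

The sets $C_j$ are cones. After rescaling, two distinct queries are standard Gaussian vectors with correlation $\omega=\sigma^2/(1+\sigma^2)$. So (F3) gives $\mathbb Eh_j^2\le v_j/M+v_j^{2/(1+\omega)}$. By concavity,

$$\sum_jv_j^{(1-\omega)/(1+\omega)}\le n^{2\omega/(1+\omega)}\le e^{2\varepsilon^2}\le1+7\varepsilon^2.$$

Also $n/M\le1/d\le\varepsilon^2/\tau^2$. With $c_2=(7+\tau^{-2})/4$, the gain is therefore at least $c_1\lambda\varepsilon-c_2\lambda^2\varepsilon^2$. Choosing $\lambda=\min\big(\Lambda,\,c_1/(2c_2\varepsilon)\big)$ makes it at least

$$\frac{c_1}{2}\min\Big(\Lambda\sigma\sqrt{\ln n},\ \frac{c_1}{2c_2}\Big).\tag{7}$$

Finally, $\ln n\ge\frac13\ln\min(M,N)$ and $\sigma=\tau/\sqrt d$. By (6) and (7), the better of the two algorithms has gain at least $c\Psi$, where $c$ depends only on $\tau$. ∎
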